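\documentclass{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Bond}{\mathsf{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\newcommand\myparagraph[1]{\medskip\noindent{\it #1.}}

\title{On Learning Ising Models of Unbounded Degree\\ Using Cluster Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General guarantees for learning an Ising model on $p$ nodes grow exponentially with the largest weighted degree, although many models with hubs are statistically easy. We replace the degree by a quantity that is also necessary. Let $\gamma$ be the smallest value of $1-\E[X_uX_v]$ in the ferromagnet whose couplings are $1+\eta$ times the absolute values of the true ones. For each fixed $\eta>0$, one forward-backward procedure learns every Ising model with time and samples polynomial in $p$ and $1/\gamma$. The procedure works with Swendsen--Wang clusters in place of single spins. It needs no assumption on degrees, signs or mixing, and it evaluates no partition function. As a consequence, every class of graphs closed under relabeling and edge deletion has a critical coupling strength. Below it, the graph can be recovered in polynomial time. Above it, no method recovers the graph from polynomially many samples. The same quantity locates, within a factor of two in the coupling strength, the range where $O(\log p)$ samples suffice.
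\end{abstract}

\section{Introduction}

An Ising model describes $p$ binary variables through pairwise interactions along the edges of a graph. We study the recovery of this graph, and of the interactions, from $n$ independent samples. Our aim is to determine on which graphs this can be done in polynomial time.

\myparagraph{Existing approaches: Neighborhood Estimation}
Most efficient methods fit the conditional law of one node given all the others. Ravikumar, Wainwright and Lafferty~\cite{RWL} did so by $\ell_1$-regularization, under an incoherence condition. Jalali, Johnson and Ravikumar~\cite{JJR} used a cheaper forward-backward greedy method, and replaced incoherence by restricted strong convexity. Bresler~\cite{Bresler} showed that all bounded-degree models can be learned efficiently. Later work~\cite{VMLC,KM,WSD} brought the cost down to a polynomial times an exponential in the \emph{width} $\max_u\sum_v|\theta_{uv}|$. In the worst case this exponential is necessary~\cite{SW}.

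On a particular graph it can be far from necessary. The experiments in~\cite{JJR} already include stars of degree $0.1p$. Two stars with adjacent centers show the limit of the node-wise approach. Each center is determined by its leaves up to an exponentially small probability, so the node-wise likelihoods carry almost no information about the edge between the centers. Yet this graph is a tree, and the Chow--Liu algorithm~\cite{CL} recovers it. The full likelihood does not have this defect, but it involves the partition function. \emph{Question:} Is there an inexpensive procedure that succeeds on every class of graphs on which learning is statistically possible?

\myparagraph{Large Degrees; Lower Bounds}
Large degrees have been handled one structure at a time. There are algorithms for bounded treewidth~\cite{NB}, for graphs with local separators of bounded size~\cite{ATHW,WSN}, and for graphs with a few hubs under incoherence~\cite{TR}. Other results use the signs of the couplings. The likelihood of a ferromagnet can be approximated~\cite{JS}, and random signs keep the local fields of a spin glass small~\cite{GM,CK}. In the other direction, Bento and Montanari~\cite{BM} asked which models are difficult to learn. Shanmugam et al.~\cite{STDR} derived lower bounds from pairs of nodes joined by many short disjoint paths. In a ferromagnet the two spins of such a pair almost always agree. \emph{Is a pair of spins that almost always agree the only obstacle to efficient learning?}

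\myparagraph{Our Contributions}
We answer both questions affirmatively, up to an arbitrarily small change of temperature. Theorem~\ref{thm:main} shows that one algorithm learns every Ising model at a cost polynomial in $p$ and $1/\gamma$, with $\gamma$ as in the abstract. In particular, polynomial time no longer requires logarithmic width. It is enough that each pair of nodes be separated by a cut of logarithmic weight, and even this is not needed. Theorem~\ref{thm:threshold} gives the converse. For every monotone class of graphs, polynomial sample size and polynomial time have the same critical coupling strength. Theorem~\ref{thm:log} treats the regime $n=O(\log p)$. We know of no earlier algorithm that matches the statistical threshold on all such classes.

The update we use is one step of contrastive divergence~\cite{Hinton} with the Swendsen--Wang chain~\cite{SwW}. This combination was used experimentally by Park et al.~\cite{Park}, and the relation between contrastive divergence and conditional likelihoods appears in~\cite{Hyv,ALIS}. Convergence analyses such as~\cite{JWJW} assume that the chain mixes, and ours does not. We prove a restricted strong convexity inequality for the update on an entire convex set of parameters. Its main step uses a Gomory--Hu tree~\cite{GH} of the random bonds. The tree expresses the flip of a frozen hub, which is almost never observed, as a linear combination of cluster flips that are observed often enough.

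The results have two limitations. The polynomial in Theorem~\ref{thm:main} has large degree, which grows as $\eta\to0$. The two bounds in Theorem~\ref{thm:log} differ by a factor of two in the coupling strength.

\section{Review, Setup and Notation}

\subsection{Ising Models and Graph Selection}
Let $V=\{1,\dots,p\}$ with $p\ge2$. Parameter vectors are indexed by the unordered pairs $e=uv$ of distinct nodes, and we put $\theta_{uu}=0$. For $x\in\{-1,1\}^V$, write $x_e=x_ux_v$. The Ising model with parameter $\theta$ is
\[
\Prob_\theta(x)\;\propto\;\exp\Big\{\sum_e\theta_ex_e\Big\}.
\]
We observe independent samples $x^{(1)},\dots,x^{(n)}$ from $\Prob_{\theta^*}$. The task is to estimate $\theta^*$ and the edge set $E^*=\{e:\theta^*_e\ne0\}$. External fields fit into this form by adding one node. If $X$ has fields $\theta_u$ and $X_0$ is an independent uniform sign, then $(X_0,X_0X)$ has no fields and has couplings $\theta_{0u}=\theta_u$.

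Absolute values and inequalities of vectors are entrywise. For $w\ge0$, define
\[
\gap(w)=\min_{u\ne v}\big(1-\E_{\Prob_w}[X_uX_v]\big)=2\min_{u\ne v}\Prob_w(X_u\ne X_v).
\]
Running times count arithmetic operations, evaluations of the exponential function, and biased coin flips.

\subsection{Bonds and Clusters}
Let $N=(N_e)$ be a multigraph on $V$. We call its edges \emph{bonds} and its components \emph{clusters}. It has $|N|$ bonds and $\cl(N)$ clusters. For $u\notin B$, let $\lambda_N(u,B)$ be the largest number of bond-disjoint paths from $u$ to $B$. By Menger's theorem, this is the least number of bonds whose removal separates $u$ from $B$. Put $\Lambda(N)=\max_{u\ne v}\lambda_N(u,v)$.

Let $\Bond(\theta,x)$ be the law under which the $N_e$ are independent Poisson variables with means $2(\theta_ex_e)_+=|\theta_e|+\theta_ex_e$. If $X\sim\Prob_{\theta^*}$ and then $N\sim\Bond(\theta,X)$, the joint law is
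\begin{equation}\label{eq:joint}
\Prob(x,N)\;\propto\;\exp\Big\{\sum_e(\theta^*_e-\theta_e)x_e\Big\}\;
\mathbf 1\{\theta_ex_e>0\text{ whenever }N_e>0\}\;\prod_e\frac{(2|\theta_e|)^{N_e}}{N_e!}.
\end{equation}
For $\theta=\theta^*$ this is the Edwards--Sokal coupling~\cite{ES}: given $N$, the clusters carry independent uniform signs. If also $\theta^*=w\ge0$, then $N$ has the random-cluster law
\[
\phi_w(N)\;\propto\;2^{\cl(N)}\prod_e\frac{(2w_e)^{N_e}}{N_e!},
\qquad\text{and}\qquad
\gap(w)=\min_{u\ne v}\phi_w(u\not\leftrightarrow v).
\]
We write $\phi_w[f]$ for the expectation of $f$ under $\phi_w$. Given $X$, a cut of total weight $t$ carries no bond with probability at least $e^{-2t}$. Therefore
\begin{equation}\label{eq:cut}
\gap(w)\;\ge\;\exp\Big\{-2\max_{u\ne v}\ \operatorname{mincut}_w(u,v)\Big\}.
\end{equation}

\section{Forward-Backward Algorithm for General Updates}

We first isolate the optimization step, which does not use the Ising structure. An \emph{update rule} takes a parameter $\theta$ and a sample $x$, and returns a possibly random vector $g(\theta;x)$ with entries in $[-1,1]$. It need not be the gradient of any loss. We search over the convex set
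\[
\Theta_K=\Big\{\theta:\ \theta_{uv}=W_{uv}+W_{vu}\text{ for some }W\text{ with }\sum_{v\ne u}|W_{uv}|\le K\text{ for all }u\Big\}.
\]
Each node has a budget $K$, and either endpoint may pay for an edge. Thus $\Theta_K$ contains models of arbitrarily large width. We say that the rule satisfies \emph{restricted strong convexity} (RSC) with parameter $\kappa>0$ if
\begin{equation}\label{eq:rsc}
\E\,\inprod{\theta^*-\theta}{g(\theta;X)}\;\ge\;\kappa\,\|\theta^*-\theta\|_2^2\qquad\text{for all }\theta\in\Theta_K .
\end{equation}

\begin{algorithm}[ht]
\caption{Forward-backward algorithm for a general update rule}
\label{alg:general}
\begin{algorithmic}
\STATE {\bf Input}: Samples $x^{(1)},\dots,x^{(n)}$, budget $K$, update rule $g$
\STATE $W\leftarrow0$ and $\nu\leftarrow K/\sqrt{pn}$
\FOR{$i=1,\dots,n$}
\STATE $\theta^{(i)}_{uv}\leftarrow W_{uv}+W_{vu}$ for all pairs, and $g^{(i)}\leftarrow g(\theta^{(i)};x^{(i)})$
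\STATE \textit{Forward Step}: $W_{uv}\leftarrow W_{uv}+\nu g^{(i)}_{uv}$ for all ordered pairs $u\ne v$
\STATE \textit{Backward Step}: project each row of $W$ onto the $\ell_1$ ball of radius $K$
\ENDFOR
\STATE {\bf Output}: $\widehat\theta=\frac1n\sum_i\theta^{(i)}$
\end{algorithmic}
\end{algorithm}

The backward step is a Euclidean projection. It soft-thresholds each row, and takes time $O(p\log p)$ per row by sorting. Unlike the method of~\cite{JJR}, the forward step moves all coordinates at once. The analysis is the usual one for online gradient descent~\cite{Zink}.

\begin{theorem}[Error Bound]\label{thm:general}
Suppose that $\theta^*\in\Theta_K$ and that \eqref{eq:rsc} holds. Then, with probability at least $1-\delta$,
\[
\|\widehat\theta-\theta^*\|_2^2\;\le\;\frac{Kp}{\kappa\sqrt n}\Big(\sqrt p+\sqrt{8\log(1/\delta)}\Big).
\]
\end{theorem}

\begin{proof}
Let $W^*$ represent $\theta^*$ in $\Theta_K$, and put $Y_i=\inprod{\theta^*-\theta^{(i)}}{g^{(i)}}$. The $i$th forward step changes $\|W-W^*\|_F^2$ by at most $-2\nu Y_i+\nu^2p^2$, and the backward step does not increase it. Initially this quantity is at most $pK^2$. Hence
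\[
\sum_iY_i\le\frac{pK^2}{2\nu}+\frac{\nu np^2}{2}=Kp^{3/2}\sqrt n .
\]
Also $|Y_i|\le2pK$, and the conditional mean of $Y_i$ given the past is at least $\kappa\|\theta^*-\theta^{(i)}\|_2^2$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
\[
\kappa\sum_i\|\theta^*-\theta^{(i)}\|_2^2\le Kp^{3/2}\sqrt n+2pK\sqrt{2n\log(1/\delta)} .
\]
Divide by $\kappa n$ and use convexity of the squared norm.
\end{proof}

\section{Cluster Algorithm for Pairwise Graphical Models}

Algorithm~\ref{alg:cluster} specifies the update rule. It draws clusters using the current parameter, and then looks only at pairs in different clusters. If the current parameter is correct, the products $x_ux_v$ on those pairs have mean zero.

\begin{algorithm}[ht]
\caption{Cluster algorithm for Ising model learning}
\label{alg:cluster}
\begin{algorithmic}
\STATE {\bf Input}: Samples $x^{(1)},\dots,x^{(n)}$, budget $K$, threshold $\alpha$
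\STATE Run Algorithm~\ref{alg:general} with the following rule $g(\theta;x)$:
\STATE \quad Join each pair with $\theta_{uv}x_ux_v>0$, independently with probability $1-e^{-2|\theta_{uv}|}$
\STATE \quad Set $g_{uv}=x_ux_v$ if $u,v$ lie in different components, and $g_{uv}=0$ otherwise
\STATE {\bf Output}: $\widehat\theta$ and $\widehat E=\{e:|\widehat\theta_e|>\alpha/2\}$
\end{algorithmic}
\end{algorithm}

The components are the clusters of $N\sim\Bond(\theta,x)$. The total running time is $O(np^2\log p)$. For $\eta,\gamma\in(0,1]$, we use throughout the notation
\[
z=(1+\eta)^{1/4},\qquad \tau=1-1/z,\qquad L=\log_z(p^2/\gamma).
\]
Note that $z^2\le\sqrt2$, $z^L\ge4$ and $L\ge8$.

\begin{theorem}[Learning at Any Degree]\label{thm:main}
For each $\eta\in(0,1]$ there is $C_\eta=O(\eta^{-2}\log^2(2/\eta))$ with the following property. Let $\theta^*$ be any parameter satisfying
\begin{equation}\label{eq:assume}
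\gap\big((1+\eta)|\theta^*|\big)\;\ge\;\gamma .
\end{equation}
Run Algorithm~\ref{alg:cluster} with $K=2L$ and $n\ge(p/\gamma)^{C_\eta}\,\epsilon^{-4}\log(e/\delta)$. Then:
\begin{itemize}
\item[(a)] {\bf RSC:} $\theta^*\in\Theta_K$, and \eqref{eq:rsc} holds with $\kappa\ge(\gamma/p)^{C_\eta}$.
\item[(b)] {\bf Error Bound:} $\|\widehat\theta-\theta^*\|_2\le\epsilon$ with probability at least $1-\delta$.
\item[(c)] {\bf Exact Recovery:} If $|\theta^*_e|\ge\alpha>2\epsilon$ on $E^*$, then $\widehat E=E^*$ on the same event.
\end{itemize}
\end{theorem}

\begin{proof}
Parts (b) and (c) follow from (a) and Theorem~\ref{thm:general}, after enlarging $C_\eta$ by a constant factor. Part (a) rests on the four lemmas listed in Section~\ref{sec:lemmas}. The difficulty is that a wrong parameter could join everything into one cluster, so that the update vanishes. We show that on $\Theta_K$ some node with a wrong row is always weakly enough connected for its error to be seen.

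\myparagraph{Feasibility}
By Lemma~\ref{lem:paths}(b), every nonempty $U\subseteq V$ contains a node $u$ with $\sum_{v\in U}|\theta^*_{uv}|\le2L$. Start from $U=V$, charge these entries to row $u$, delete $u$, and repeat. This shows that $\theta^*\in\Theta_K$.

\myparagraph{Choice of a Node}
Fix $\theta\in\Theta_K$ with $\Delta=\theta^*-\theta\ne0$. Put
\[
\zeta=\min\{\|\Delta\|_\infty,\,p^{-2}\},\qquad U=\{u:\ \max_v|\Delta_{uv}|\ge\zeta\}.
\]
Then $|U|\ge2$, and $|\Delta_e|<\zeta$ unless both ends of $e$ lie in $U$. Since $\theta\in\Theta_K$, we have $\sum_{u\in U}\sum_{v\in U}|\theta_{uv}|\le2K|U|=4L|U|$. Let $\ell_u$ be the numbers from Lemma~\ref{lem:paths}(b) for this $U$. By averaging, some $u\in U$ has
\begin{equation}\label{eq:node}
\ell_u+\sum_{v\in U}|\theta_{uv}|\le6L .
\end{equation}
This node does not depend on the sample.

\myparagraph{The Node Is Weakly Connected}
Draw $X\sim\Prob_{\theta^*}$ and $M\sim\Bond(z\theta,X)$. Let $D$ be the number of bonds of $M$ between $u$ and $U\setminus u$. Let $M^0$ consist of the bonds of $M$ that do not lie inside $U$. On those pairs, $2z(\theta_eX_e)_+\le2z(\theta^*_eX_e)_++2z\zeta$. We may therefore couple $M^0\le M^*+Q$, where $M^*\sim\Bond(z\theta^*,X)$ and $|Q|$ is Poisson with mean at most $2z\zeta\binom p2\le z$.

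Consider bond-disjoint simple paths in $M$ from $u$ to a node $v$. A path that avoids $U\setminus u$ lies in $M^0$. Any other path, stopped on first reaching $U\setminus u$, is either one of the $D$ bonds or lies in $M^0$. Hence
\begin{equation}\label{eq:conn}
\max_{v\ne u}\lambda_M(u,v)\;\le\;\Lambda(M^*)+\lambda_{M^*}(u,U\setminus u)+D+2|Q| .
\end{equation}
Each of the four variables $Y$ on the right has $\E z^Y\le z^{18L}$. For the first two, this follows from Lemma~\ref{lem:paths} and \eqref{eq:node}. A Poisson variable of mean $\mu$ has $\E z^Y=e^{\mu(z-1)}\le z^{z\mu}$. This covers $|Q|$. It also covers $D$, which given $X$ is Poisson with mean at most $12zL$.

Put $r=\log_z(1/\tau)$, $s=(21+r)L$ and $k=5s$. Markov's inequality and \eqref{eq:conn} give
\[
\Prob\Big(\max_{v\ne u}\lambda_M(u,v)>k\Big)\le4z^{18L-s}=4z^{-3L}\tau^L\le\tau^L/16 .
\]
Now apply Lemma~\ref{lem:anti} to the row $(\Delta_{uv})_{v\in V}$. With probability at least $\tau^L/8$, both
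\begin{equation}\label{eq:good}
\max_{v\ne u}\lambda_M(u,v)\le k\qquad\text{and}\qquad\Big|\sum_v\Delta_{uv}X_v\Big|\ge\zeta/p^2 .
\end{equation}

\myparagraph{The Error Is Visible Between Clusters}
For disjoint sets $A,B$, let
\begin{equation}\label{eq:b}
b(A,B)=\sum_{s'\in A,\ t\in B}\Delta_{s't}X_{s'}X_t .
\end{equation}
Suppose that \eqref{eq:good} holds. Lemma~\ref{lem:cuts}(a) partitions $V\setminus u$ into sets $A_1,\dots,A_m$, each left by at most $k$ bonds of $M$. Then
\[
X_u\sum_v\Delta_{uv}X_v=\sum_{i=1}^m\Big(b(A_i,V\setminus A_i)-\sum_{j\ne i}b(A_i,A_j)\Big).
\]
The right side has $m^2\le p^2$ terms. So there are disjoint sets $A,B$, each left by at most $k$ bonds of $M$, with $|b(A,B)|\ge\zeta/p^4$.

Delete each bond of $M$ independently with probability $\tau$. The result $N$ has law $\Bond(\theta,X)$ given $X$. Conditionally on $(X,M)$, with probability at least $\tau^{2k}$ no bond of $N$ leaves $A$ or $B$. Both sets are then unions of clusters, so two clusters $C\subseteq A$ and $C'\subseteq B$ have $|b(C,C')|\ge\zeta/p^6$.

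We have $\log\cosh t\ge t^2/4$ for $|t|\le1$. Lemma~\ref{lem:drift} therefore gives
\[
\E\,\inprod{\Delta}{g(\theta;X)}\;\ge\;\frac{\tau^{L+2k}}{32}\cdot\frac{\zeta^2}{p^{12}} .
\]
Since $\|\Delta\|_\infty\le4K=8L$, we have $\zeta\ge\|\Delta\|_\infty/(8Lp^2)\ge\|\Delta\|_2/(8Lp^3)$. Thus \eqref{eq:rsc} holds with
\[
\kappa=\frac{\tau^{L+2k}}{2048\,L^2p^{18}}=\frac{(\gamma/p^2)^{\,r(211+10r)}}{2048\,L^2p^{18}} .
\]
Finally, $r=O(\eta^{-1}\log(2/\eta))$, $L=O(\eta^{-1}\log(p/\gamma))$ and $p/\gamma\ge2$. This proves (a).
\end{proof}

\noindent{\it Remarks.}
Take $\eta=1$ and use \eqref{eq:cut}. The cost is then polynomial in $p$ and in the exponential of the largest pairwise minimum cut of $|\theta^*|$. That cut is at most the \emph{second} largest weighted degree, and on a tree it is the largest single coupling. At any fixed temperature, this covers all graphs in which no two nodes are joined by more than $O(\log p)$ edge-disjoint paths.

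Polynomial dependence on $p$ is necessary in part (b), even for constant $\gamma$. Take a star with center $u$, with $m=p-2$ leaves and unit couplings, and one more node $v$. In model $P_1$, set $\theta_{uv}=1$. In model $P_2$, set $\theta_{uv}=0$ and couple $v$ to every leaf with strength $1/(m\tanh1)$. By \eqref{eq:cut}, both satisfy \eqref{eq:assume} with $\eta=1$ and $\gamma=e^{-10}$. Let $S=\sum_tX_uX_t/(m\tanh1)$, summed over the leaves. Under $P_1$ the edge products are independent and $\E S=1$, so Hoeffding's lemma gives
\[
\mathrm{KL}(P_1\|P_2)=\log\E_{P_1}e^{X_uX_v(S-1)}\le1/m .
\]
By Pinsker's inequality, telling the two models apart with probability $3/4$ requires $n\ge m/2$.

\subsection{Lemmas for Theorem~\ref{thm:main}}\label{sec:lemmas}
The proofs are in Appendix~\ref{app:main}. Throughout, $X\sim\Prob_{\theta^*}$. Lemmas~\ref{lem:paths} and~\ref{lem:anti} assume \eqref{eq:assume}.

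\begin{lemma}[Drift]\label{lem:drift}
Let $\theta$ be arbitrary, $\Delta=\theta^*-\theta$ and $N\sim\Bond(\theta,X)$. Let $b_{\max}$ be the largest value of $|b(C,C')|$ over distinct clusters of $N$, with $b$ as in \eqref{eq:b}. Put $b_{\max}=0$ if there is only one cluster. Then $\E\inprod{\Delta}{g(\theta;X)}\ge\E\log\cosh b_{\max}$.
\end{lemma}

\begin{lemma}[Small Cuts]\label{lem:cuts}
Let $N$ be a multigraph on $V$.
\begin{itemize}
\item[(a)] If $\lambda_N(u,v)\le k$ for all $v\ne u$, then $V\setminus u$ can be partitioned into sets that are each left by at most $k$ bonds.
\item[(b)] If $|U|\ge2$, then $\sum_{u\in U}\lambda_N(u,U\setminus u)\le2|U|\,\Lambda(N)$.
\end{itemize}
\end{lemma}

\begin{lemma}[Few Disjoint Paths]\label{lem:paths}
Let $M^*\sim\Bond(z\theta^*,X)$.
\begin{itemize}
\item[(a)] $\E z^{\Lambda(M^*)}\le z^L/2$.
\item[(b)] If $|U|\ge2$, there are numbers $(\ell_u)_{u\in U}$ with $\sum_u\ell_u\le2L|U|$ such that
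\[
\sum_{v\in U}|\theta^*_{uv}|\le\ell_u\qquad\text{and}\qquad\E z^{\lambda_{M^*}(u,U\setminus u)}\le z^{\ell_u}\qquad\text{for all }u\in U.
\]
\end{itemize}
\end{lemma}

\begin{lemma}[Anticoncentration]\label{lem:anti}
For every $a\in\mathbb R^V$,
\[
\Prob\big(|\inprod aX|\ge\|a\|_\infty/p^2\big)\ge\tau^L/4 .
\]
\end{lemma}

\section{Thresholds for Classes of Graphs}

For each $p$, let $\G_p$ be a nonempty set of graphs on $\{1,\dots,p\}$. We call $\G=(\G_p)$ \emph{monotone} if each $\G_p$ is closed under relabeling nodes and deleting edges. Fix $0<\alpha\le\beta$. An estimator \emph{learns $\G$ at strength $\beta$} if it returns $E^*$ with probability at least $3/4$ whenever the graph lies in $\G_p$ and $\alpha\le|\theta^*_e|\le\beta$ on its edges. The signs and the individual strengths are unknown. We always take $n\ge1$.

Write $\mathbf 1_G$ for the indicator of the edges of $G$, and put $\gamma_p(\beta)=\min_{G\in\G_p}\gap(\beta\mathbf 1_G)$. This is nonincreasing in $\beta$, by Lemma~\ref{lem:dom} below. Define two critical values in $[0,\infty]$:
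\begin{align*}
\beta_c&=\sup\{\beta\ge0:\ 1/\gamma_p(\beta)\text{ is bounded by a polynomial in }p\},\\
\beta_0&=\sup\{\beta\ge0:\ 1/\gamma_p(\beta)\text{ is bounded}\}.
\end{align*}

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Let $\G$ be any monotone class.
\begin{itemize}
\item[(a)] {\bf Below the Threshold:} If $\beta<\beta_c$, then Algorithm~\ref{alg:cluster} learns $\G$ at strength $\beta$ in time polynomial in $p$ and $1/\alpha$.
\item[(b)] {\bf Above the Threshold:} For every $\beta$, any estimator that learns $\G$ at strength $\beta$ uses $n\ge e^{-2\beta}/\gamma_p(\beta)$ samples. If $\beta>\beta_c$, then no polynomial number of samples suffices.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose $\eta\in(0,1]$ with $(1+\eta)\beta<\beta_c$. Every model in the class satisfies \eqref{eq:assume} with $\gamma=\gamma_p((1+\eta)\beta)$, which has an inverse polynomial lower bound. Apply Theorem~\ref{thm:main} with that bound and with $\epsilon=\alpha/3$. The algorithm needs no other knowledge of $\G$.

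(b) Let $G$ and the pair $u,v$ attain $\gamma=\gamma_p(\beta)$. If neither $u$ nor $v$ has a neighbor outside $\{u,v\}$, then $\gamma\ge1-\tanh\beta\ge e^{-2\beta}$, and there is nothing to prove.

Otherwise, after deleting at most one edge, some third node is adjacent to exactly one of $u$ and $v$. The deletion multiplies any probability by at most $e^{2\beta}$. We thus obtain $H\in\G_p$ with $\Prob_{\beta\mathbf 1_H}(X_u\ne X_v)\le e^{2\beta}\gamma/2$, such that exchanging the labels $u$ and $v$ gives a different graph $H'\in\G_p$. The two models give equal probability to every $x$ with $x_u=x_v$. Hence
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\big(\Prob_{\beta\mathbf 1_H},\Prob_{\beta\mathbf 1_{H'}}\big)\le e^{2\beta}\gamma/2 .
\end{equation}
Success probability $3/4$ under both models requires $n$ times this distance to be at least $1/2$.
\end{proof}

\begin{theorem}[Logarithmic Sample Size]\label{thm:log}
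Let $\G$ be a monotone class, and fix $\alpha$ and $\beta$.
\begin{itemize}
\item[(a)] If $\beta<\beta_0/2$, then $\G$ can be learned at strength $\beta$ from $O(\log p)$ samples in polynomial time.
\item[(b)] If $\beta>\beta_0$ and $\G$ is closed under disjoint unions, then any estimator that learns $\G$ at strength $\beta$ has $n/\log p\to\infty$.
\end{itemize}
\end{theorem}

Part (a) uses a different algorithm, a conditional independence test of the kind in~\cite{BMS,WSN}. Earlier analyses of such tests assume bounded degrees or small separators. Here the separators are derived from the gap. The proof is in Appendix~\ref{app:log}.

\medskip\noindent{\it Remarks.}
The threshold can be finite and positive. Let $\G$ consist of the subgraphs of the graphs in which two nodes are joined by $2^\ell$ disjoint paths of length $\ell\ge2$, padded with isolated nodes. In the full graph, the two end nodes have effective coupling $2^\ell\operatorname{artanh}(\tanh^\ell\beta)$. All other nodes have degree at most two. Hence $\beta_c=\beta_0=\operatorname{artanh}(1/2)$. In this class the width and the largest minimum cut are both $p^{1-o(1)}$, so \eqref{eq:assume} is much weaker than the cut condition.

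The classes in this section allow all signs, and the hardest models in them are ferromagnets. We claim no optimality for families that restrict the signs. For instance, the spin glasses of~\cite{GM,CK} are learnable although they violate \eqref{eq:assume} for inverse polynomial $\gamma$. We do not know whether the factor two in Theorem~\ref{thm:log}(a) can be removed.

\small
\normalsize

\appendix

\section{Auxiliary Lemmas for Theorem~\ref{thm:main}}\label{app:main}

We begin with the two lemmas that need no assumption on the model.

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Condition on $N$, and fix a configuration $x^0$ for which the indicator in \eqref{eq:joint} equals one. All such configurations arise from $x^0$ by multiplying each cluster $C$ by a sign $\sigma_C$. Let $b^0$ be the form \eqref{eq:b} evaluated at $x^0$. Then $|b(C,C')|=|b^0(C,C')|$, and
\[
\inprod{\Delta}{g(\theta;X)}=q(\sigma):=\sum_{\{C,C'\}}b^0(C,C')\,\sigma_C\sigma_{C'} .
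\]
Pairs inside a cluster contribute a constant to the exponent in \eqref{eq:joint}. So the conditional law of $\sigma$ is proportional to $e^{q(\sigma)}$.

Let $\Psi(t)=\log\E_{\mathrm{unif}}\,e^{tq(\sigma)}$. It is convex and $\Psi(0)=0$, so $\E[q\mid N]=\Psi'(1)\ge\Psi(1)$. Under uniform signs, the conditional mean of $q$ given one product $\sigma_C\sigma_{C'}$ is $b^0(C,C')\sigma_C\sigma_{C'}$. Jensen's inequality gives $\Psi(1)\ge\log\cosh b^0(C,C')$ for every pair of clusters. Take the maximum and average over $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
(a) The Gomory--Hu theorem~\cite{GH} provides a tree on $V$ with the following property. Deleting any tree edge $uv$ splits $V$ into two sets joined by exactly $\lambda_N(u,v)$ bonds of $N$. The components of this tree after $u$ is removed form the required partition.

(b) While two nodes of $U$ are connected, delete a minimum cut between them. Each step removes at most $\Lambda(N)$ bonds and increases the number of components meeting $U$. So there are fewer than $|U|$ steps. At the end, $\lambda_N(u,U\setminus u)$ is at most the number of deleted bonds leaving the component of $u$. Each deleted bond leaves at most two components.
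\end{proof}

The next lemma compares the bonds of a signed model with those of a ferromagnet. The case $Q=0$ is classical; see Newman~\cite{Newman}.

\begin{lemma}[Domination]\label{lem:dom}
Let $X\sim\Prob_\theta$ and $N\sim\Bond(\theta,X)$. Let $Q$ be independent of $(X,N)$, with independent Poisson entries of means $s_e$. If $w\ge|\theta|+s$, then $N+Q$ is stochastically dominated by $\phi_w$. In particular, $\phi_w$ is stochastically increasing in $w$, and it dominates independent Poisson variables with means $w_e$.
\end{lemma}

\begin{proof}
Each of the three laws is stationary for a reversible chain in which every bond dies at rate one. Detailed balance gives the following birth rates on a pair $e$.
\begin{itemize}
\item For $N'\sim\phi_w$, the rate is $2w_e$ if the ends of $e$ are connected, and $w_e$ otherwise.
\item For $N$, by \eqref{eq:joint}, it is $2|\theta_e|$ or $0$ if the ends are connected, and $|\theta_e|$ otherwise.
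\item For $Q$, it is $s_e$.
\end{itemize}
Run the chains for $N$ and $Q$ independently. Whenever $N+Q\le N'$, nodes connected in $N$ are connected in $N'$. The birth rate of $N+Q$ on each pair is then at most that of $N'$. Starting from empty graphs, we can thus couple the chains so that each bond born in $N+Q$ is also born in $N'$, with the same lifetime. The birth rates are bounded, so the chains converge to their stationary laws. The last two claims are the cases $\theta\ge0$, $s=0$ and $\theta=0$, $s=w$.
\end{proof}

A small change of temperature turns a lower bound on one probability into a bound on an exponential moment. The argument is a variant of the steepness inequality of Grimmett and Piza~\cite{GP}.

\begin{lemma}[Exponential Moment]\label{lem:moment}
Let $f\ge0$ be a function of $N$ that increases by an amount in $[0,1]$ whenever a bond is added. Then
\[
\phi_w[z^f]\;\le\;\frac1{\phi_{zw}[z^{-f}]}\;\le\;\min\Big\{\frac1{\phi_{zw}(f=0)},\ z^{\phi_{zw}[f]}\Big\}.
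\]
\end{lemma}

\begin{proof}
The function $\cl$ is supermodular, so increasing functions are positively correlated under $\phi_w$ by the FKG inequality~\cite{FKG}. (Apply it with each $N_e\le m$ and let $m\to\infty$.) Both $z^f$ and $z^{|N|-f}$ are increasing. Hence
\[
\phi_w[z^f]\,\phi_w[z^{|N|-f}]\le\phi_w[z^{|N|}] .
\]
Since $\phi_{zw}(N)$ is proportional to $z^{|N|}\phi_w(N)$, this is the first inequality. The second follows from $z^{-f}\ge\mathbf 1\{f=0\}$ and from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
Write $w=|\theta^*|$. We can couple $M^*\le N+Q$, where $N\sim\Bond(\theta^*,X)$ and $Q$ is independent with Poisson means $2(z-1)w_e$. Since $1+2(z-1)\le z^2$, Lemma~\ref{lem:dom} shows that $M^*$ is dominated by $\phi_{z^2w}$, and hence by $\phi_{z^3w}$.

(a) Adding a bond increases a minimum cut by zero or one. Apply Lemma~\ref{lem:moment} to $f=\lambda(u,v)$. By \eqref{eq:assume},
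\[
\phi_{z^3w}\big[z^{\lambda(u,v)}\big]\le\frac1{\phi_{z^4w}(u\not\leftrightarrow v)}\le\frac1\gamma .
\]
Summing over pairs gives $\phi_{z^3w}[z^\Lambda]\le\binom p2/\gamma\le z^L/2$. This proves (a). By Jensen's inequality, it also gives $\phi_{z^3w}[\Lambda]\le L$.

(b) Put $\ell_u=\phi_{z^3w}[\lambda(u,U\setminus u)]$. Lemma~\ref{lem:cuts}(b) gives $\sum_u\ell_u\le2L|U|$. Each bond from $u$ to $U\setminus u$ is itself a path, and $\phi_{z^3w}[N_e]\ge w_e$ by Lemma~\ref{lem:dom}. Hence $\ell_u\ge\sum_{v\in U}w_{uv}$. Finally, domination and Lemma~\ref{lem:moment} give
\[
\E z^{\lambda_{M^*}(u,U\setminus u)}\le\phi_{z^2w}\big[z^{\lambda(u,U\setminus u)}\big]\le z^{\ell_u}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Choose $v$ with $|a_v|=\|a\|_\infty$, and write $h(A)=\sum_{t\in A}a_tX_t$. Draw $M^*\sim\Bond(z\theta^*,X)$. By Lemma~\ref{lem:paths}(a), $\Lambda(M^*)\le L$ with probability at least $1/2$. On that event, Lemma~\ref{lem:cuts}(a) partitions $V\setminus v$ into sets $A_1,\dots,A_m$, each left by at most $L$ bonds. We have $a_vX_v=h(V)-\sum_ih(A_i)$. So some $A\in\{V,A_1,\dots,A_m\}$ has $|h(A)|\ge|a_v|/p$.

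Delete each bond of $M^*$ with probability $\tau$, to obtain $N\sim\Bond(\theta^*,X)$. With conditional probability at least $\tau^L$, the set $A$ is a union of clusters of $N$. Thus, with probability at least $\tau^L/2$, some cluster $C$ has $|h(C)|\ge|a_v|/p^2$.

This last event is determined by $N$. Given $N$, the law of $X$ is invariant under flipping $C$, and the flip changes $\inprod aX$ by $2|h(C)|$ in absolute value. Hence $|\inprod aX|\ge|h(C)|$ with conditional probability at least $1/2$.
\end{proof}

\section{Lemmas on the Logarithmic Regime}\label{app:log}

Let $\mu_q$ denote independent percolation, in which each edge of a graph is open with probability $q$. The first lemma is a disagreement percolation bound in the manner of~\cite{Newman}.

\begin{lemma}[Effective Coupling]\label{lem:eff}
Consider an Ising model on a graph $H$, with couplings of absolute value at most $\beta$ and arbitrary external fields. Write the law of $(X_u,X_v)$ as proportional to $\exp(Jx_ux_v+h_ux_u+h_vx_v)$. Then $|\tanh J|\le\mu_q(u\leftrightarrow v\text{ in }H)$, where $q=1-e^{-2\beta}$.
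\end{lemma}

\begin{proof}
Changing the fields at $u$ and $v$ does not change $J$, so assume $h_u=h_v=0$. Then $|\tanh J|$ is the total variation distance between the laws of $X_v$ given $X_u=1$ and given $X_u=-1$.

In each of these two conditioned systems, draw bonds using the model's own couplings, and call an edge open if it carries a bond. Given the states of any other edges, an edge is open with probability at most $q$. Take independent uniform variables $\xi_e$, and explore the cluster $C$ of $u$ in $\{e:\xi_e\le q\}$, examining one incident edge at a time. In each system, declare the examined edge open if $\xi_e$ is at most its conditional probability of being open.

At the end, every edge leaving $C$ is closed in both systems. As in \eqref{eq:joint}, a closed edge contributes no factor that depends on the spins. The spins outside $C$ therefore have the same conditional law in both systems, and can be coupled to agree. The two values of $X_v$ then differ only if $v\in C$.
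\end{proof}

We use Friedgut's junta theorem~\cite{Friedgut} in the following form. Let $q$ lie in a fixed compact subinterval of $(0,1)$. If a Boolean function has total influence at most $I$ under $\mu_q$, then it agrees outside a set of measure $\epsilon$ with a Boolean function of at most $k$ coordinates. Here $k$ depends only on $I$, $\epsilon$ and the interval. The deduction below follows Dinur and Friedgut~\cite{DF}.

\begin{lemma}[Bounded Separators]\label{lem:sep}
For $0<q<q'<1$ and $\gamma,\xi\in(0,1]$ there is an integer $k$ with the following property. Suppose that $u,v$ are nonadjacent in $H$ and $\mu_{q'}(u\not\leftrightarrow v)\ge\gamma$. Then some set $S$ of at most $k$ other nodes has $\mu_q(u\leftrightarrow v\text{ in }H-S)\le\xi$.
\end{lemma}

\begin{proof}
Let $f=\mathbf 1\{u\leftrightarrow v\}$. By Russo's formula, its total influence under $\mu_t$ is the derivative of $\mu_t(f=1)$. So the total influence is at most $1/(q'-q)$ for some $t\in[q,q']$.

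Apply the junta theorem with $\epsilon=\gamma\xi/2$. It gives a function $f'$ of a set $F$ of at most $k$ edges, with $\mu_t(f\ne f')\le\epsilon$. Then $\mu_t(f'=0)\ge\gamma/2$, so $\mu_t(f=1\mid f'=0)\le\xi$. Hence some assignment to $F$ makes the conditional probability of $f=1$ at most $\xi$. By monotonicity, the same holds when all of $F$ is closed and $t$ is lowered to $q$. Let $S$ contain, for each edge of $F$, one endpoint other than $u$ and $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
(a) Choose $\beta'$ with $2\beta<\beta'<\beta_0$. Put $\gamma=\inf_p\gamma_p(\beta')>0$, $q=1-e^{-2\beta}$ and $q'=1-e^{-\beta'}$. Let $G$ be the true graph. By Lemma~\ref{lem:dom}, $\mu_{q'}(u\not\leftrightarrow v\text{ in }G)\ge\gamma$ for every pair. For each pair, apply Lemma~\ref{lem:sep} to $G-uv$ with $\xi=\tanh(\alpha/4)$. This gives a set $S_{uv}$ whose size is at most a constant $k$.

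For $T\subseteq V\setminus\{u,v\}$, let $\pi_{ab}=\Prob(X_u=a,\,X_v=b,\,X_T\equiv1)$, and define
\[
J_T=\frac14\log\frac{\pi_{++}\pi_{--}}{\pi_{+-}\pi_{-+}} .
\]
Then $J_T-\theta^*_{uv}$ is the effective coupling of a model on $G-uv-T$ with external fields. By Lemma~\ref{lem:eff},
\begin{equation}\label{eq:J}
|J_T-\theta^*_{uv}|\le\alpha/4\qquad\text{whenever }T\supseteq S_{uv}.
\end{equation}

Next we bound these probabilities from below. Given $X$, the edges that carry bonds of $\Bond(\theta^*,X)$ are dominated by $\mu_q$. By positive association under $\mu_q$, any $m$ nodes lie in distinct clusters with probability at least $\gamma^{\binom m2}$. Their spins are then independent and uniform, so every pattern on them has probability at least $2^{-m}\gamma^{\binom m2}$.

Take $m\le2k+2$. By Hoeffding's inequality and a union bound, $O(\log p)$ samples give, with probability at least $3/4$, empirical values satisfying $|\widehat J_T-J_T|\le\alpha/8$ for all pairs and all $|T|\le2k$. Declare $uv$ an edge if
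\[
\min_{|S|\le k}\ \max_{|S'|\le k}\ |\widehat J_{S\cup S'}|>\alpha/2,
\]
where $S,S'\subseteq V\setminus\{u,v\}$. For a non-edge, the choice $S=S_{uv}$ and \eqref{eq:J} bound the left side by $3\alpha/8$. For an edge, the choice $S'=S_{uv}$ makes it at least $5\alpha/8$. The running time is $O(np^{2k+2})$.

(b) Fix $t\in(0,1/2)$. Since $\inf_p\gamma_p(\beta)=0$, the construction leading to \eqref{eq:tv} gives distinct graphs $H,H'\in\G_{p_0}$ whose models are within distance $t$, for some fixed $p_0$. Form a graph from $m=\lfloor p/p_0\rfloor$ disjoint blocks, padded with isolated nodes. Let each block be $H$ or $H'$, independently and uniformly.

The two laws of $n$ samples from one block are within distance $1-(1-t)^n$. The blocks are independent, so any estimator identifies all of them with probability at most
\[
\big(1-\tfrac12(1-t)^n\big)^m\le\exp\big(-\tfrac m2(1-t)^n\big).
\]
For this to reach $3/4$ we need $m(1-t)^n\le1$. Hence $\liminf_p n/\log p\ge1/\log\frac1{1-t}$. Letting $t\to0$ completes the proof.
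\end{proof}

\end{document}
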